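\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{On the Minimum Bisection Width of Random Tanner Graphs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of a theorem of Blake and Kschischang: if the prescribed positive node degrees satisfy an entropy condition, then a uniformly random bipartite configuration with $n$ left nodes and at most $n$ right nodes has minimum bisection width $\Omega(n)$ with probability approaching $1$. The size of a cut is the Hamming distance between a random set of sockets and a fixed one, so the probability of a small cut is at most the volume of a Hamming ball divided by one binomial coefficient. No upper bound on the degrees is needed. The explicit constant in the theorem is also recovered, after one coefficient in its statement is corrected. An example shows that this part of the theorem is false as originally printed.
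\end{abstract}

\section{Introduction}

Gallager's low density parity check (LDPC) codes \cite{Gallager} are usually studied by drawing a Tanner graph at random with prescribed node degrees. In Thompson's circuit model \cite{Thompson}, a graph that is hard to cut in half needs a large layout. Blake and Kschischang \cite{BK} used this connection to bound the energy of LDPC decoders from below. Their main result \cite[Theorem~1]{BK} is graph-theoretic. It says that, under an entropy condition on the degrees, there is a $\beta>0$ such that a random Tanner graph of block length $n$ is unlikely to have a bisection with at most $\beta n$ edges. A second clause gives explicit values of $\beta$.

This paper derives the theorem from one observation. Suppose that a set of nodes has left sockets $A$ and right sockets $B$, and that the edges are given by a random bijection $\pi$ from left sockets to right sockets. Then exactly $|\pi(A)\mathbin{\triangle}B|$ edges leave the set. The cut is therefore small only if the uniformly random set $\pi(A)$ falls in a small Hamming ball around $B$.

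We prove the existence of $\beta$ under the hypothesis of \cite{BK}, for positive degrees that may grow at any rate. The second clause cannot be proved as printed, because it is false: a factor equal to the average left degree is missing from one term. We prove it with that factor restored, which is the form to which the counting bound of \cite{BK} leads.

Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:lemmas} sets up the model and bounds the probability of a small bisection, and Section~\ref{sec:main} deduces the theorem. Section~\ref{sec:limits}, which is not part of the proof, shows why the correction and the positivity of the degrees are needed.

\section{Background}\label{sec:background}

\subsection{Related Work on LDPC Codes}

The closest earlier argument is that of \cite{BK} itself. It enumerates ``quadrant configurations,'' sorted by the number of left nodes in one half and by the number of crossing edges of each of two kinds. It then maximizes a product of factorials, proves that the resulting bound is monotone in the cut size, and expands that bound with Stirling-type estimates. We keep its union bound and the pigeonhole idea of its Lemma~5, which we prove again. The enumeration, the maximization and the monotonicity argument are replaced by the single inequality (\ref{eq:ball}).

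Versions of the result appear in \cite{BKjournal,Blake}. We have not examined the proofs given there, and all of our comments on the statement and its proof refer to the preprint \cite{BK}.

The fact that a random permutation takes a fixed word to a uniformly random word of the same weight is a standard tool for computing average weight enumerators. It is used by Gallager \cite{Gallager}, and it is the ``uniform interleaver'' of Benedetto and Montorsi \cite{BM}. Nozaki \cite{Nozaki} applies weight enumerator methods to hypergraph cuts in regular LDPC ensembles, using generating functions.

\subsection{Related Work on Random Graphs}

Union bounds over vertex sets are the classical way to show that a random graph has no small cut; see Bollob\'as \cite{Bollobas} for regular graphs. Dhara, Mukherjee and Sen \cite{DMS} locate the threshold for linear bisection width in the non-bipartite configuration model, under assumptions that include a convergent second moment of the degrees. Isaev, McKay and Zhang \cite[Theorem~4.3]{IMZ} use switchings to prove expansion of random graphs with given degrees, when the minimum degree is large enough and the maximum degree is restricted. These results concern other models, and we use none of them.

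\section{Definitions and Main Lemmas}\label{sec:lemmas}

\subsection{Configurations and Bisections}

Take $n$ left nodes with positive integer degrees $\lambda_1\le\dots\le\lambda_n$ and $m\le n$ right nodes with positive integer degrees $\rho_1\le\dots\le\rho_m$. Both sequences have the same sum $M$, and $d=M/n$ is the average left degree. Each node has as many \emph{sockets} as its degree. A \emph{configuration} is a bijection $\pi$ from the $M$ left sockets to the $M$ right sockets, viewed as a bipartite multigraph with $M$ edges. In the \emph{uniform configuration model}, all $M!$ bijections are equally likely.

\begin{defn}
A \emph{half} is a set $S$ of nodes whose size differs from that of its complement by at most $1$. Its \emph{cut size} $c(S)$ is the number of edges with exactly one end in $S$. The \emph{minimum bisection width} $\omega$ is the least cut size of a half.
\end{defn}

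The degree parameters of \cite{BK} are
\[
\sigma=\frac1n\min\Biggl(\,\sum_{k<\lfloor n/2\rfloor}\lambda_k,\ \sum_{k<\lfloor m/2\rfloor}\rho_k\Biggr),\qquad \delta=d-\sigma .
\]
We need only two properties of $\sigma$. First, $\sigma\le d/2$. Second, any $\lfloor n/2\rfloor$ left nodes have at least $\sigma n$ sockets, and so do any $\lfloor m/2\rfloor$ right nodes. To handle sequences in which $\sigma$ tends to $0$, we also put
\[
\tau=\max\left(\sigma,\tfrac14\right).
\]
Since $d\ge1$, we have $\tau\le d/2$.

\subsection{Entropy Estimates}

Let $H(p)=-p\ln p-(1-p)\ln(1-p)$, and write
\[
h(x)=d\,H(x/d),\qquad 0\le x\le d.
\]
The function $h$ is concave, is symmetric about $d/2$, and vanishes at $0$. Hence it is subadditive, and it increases on $[0,d/2]$. We use the following textbook estimates, whose short proofs are recalled in the appendix.

\begin{lem}\label{lem:entropy}
For $0<x\le d/2$ and integers $0\le k\le M$,
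\begin{equation}\label{eq:binom}
\sum_{j\le xn}\binom Mj\le e^{nh(x)},\qquad \binom Mk\ge\frac{e^{nh(k/n)}}{M+1},
\end{equation}
and
\begin{equation}\label{eq:log}
x\ln\frac dx\le h(x)\le x\ln\frac{ed}{x}.
\end{equation}
\end{lem}

\subsection{The Probability of a Small Bisection}

\begin{lem}\label{lem:main}
In the uniform configuration model, if $1/n\le\beta\le\tau$, then
\begin{equation}\label{eq:main}
P(\omega\le\beta n)\le\exp\Bigl(n\bigl[\,2\ln2-h(\tau)+3h(\beta)\,\bigr]\Bigr).
\end{equation}
\end{lem}

\begin{IEEEproof}
Fix a half $S$, with left sockets $A$ and right sockets $B$. An edge has exactly one end in $S$ if and only if its right socket lies in exactly one of $\pi(A)$ and $B$. Thus $c(S)=|\pi(A)\mathbin{\triangle}B|$. The set $\pi(A)$ is uniform among the sets of $|A|$ right sockets, and only $V=\sum_{j\le\beta n}\binom Mj$ sets differ from $B$ in at most $\beta n$ places. Therefore
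\begin{equation}\label{eq:ball}
P\bigl(c(S)\le\beta n\bigr)\le V\Big/\binom{M}{|A|}.
\end{equation}

We may assume that $|A|$ and $|B|$ differ by at most $\beta n$, since otherwise this probability is $0$. A half contains at least $\lfloor n/2\rfloor$ left nodes or at least $\lfloor m/2\rfloor$ right nodes, so $\max(|A|,|B|)\ge\sigma n$. Also $|A|+|B|\ge|S|\ge n/2$. Hence $\max(|A|,|B|)\ge\tau n$, and so $|A|\ge(\tau-\beta)n$. The same reasoning for the complementary half gives $M-|A|\ge(\tau-\beta)n$. It follows that
\[
h(|A|/n)\ge h(\tau-\beta)\ge h(\tau)-h(\beta).
\]

Since $\beta n\ge1$, we have $M+1\le V$. By (\ref{eq:binom}), the right side of (\ref{eq:ball}) is then at most
\[
V^2e^{-nh(|A|/n)}\le e^{n[3h(\beta)-h(\tau)]}.
\]
Summing over the at most $2^{n+m}\le4^n$ halves gives (\ref{eq:main}).
\end{IEEEproof}

\section{Main Theorem}\label{sec:main}

Consider a sequence of random configurations indexed by $i$. The quantities $n,m,d,\sigma,\delta,\tau,\omega$ and the function $h$ depend on $i$, and we suppress the index. The number $\beta$ does not depend on $i$.

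\begin{thm}[Blake and Kschischang, with one coefficient corrected]\label{thm:main}
Let each configuration be drawn from the uniform configuration model with positive degrees and $m\le n$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] If
\begin{equation}\label{eq:condA}
\limsup_{i\to\infty}\left[2H\!\left(\tfrac12\right)+\delta\ln\frac{\delta}{\delta+\sigma}+\sigma\ln\frac{\sigma}{\delta+\sigma}\right]<0,
\end{equation}
then $P(\omega\le\beta n)\to0$ for some $\beta>0$.
\item[(b)] The same conclusion holds for every $\beta>0$ such that $\beta<\sigma$ for all large $i$ and
\begin{multline}\label{eq:condB}
\limsup_{i\to\infty}\biggl[2H\!\left(\tfrac12\right)+4(\delta+\sigma)H\!\left(\frac{\beta}{\delta+\sigma}\right)+\beta\ln\frac{\beta}{\sigma-\beta}\\
+\delta\ln\frac{\delta}{\delta+\sigma}+\sigma\ln\frac{\sigma-\beta}{\delta+\sigma}\biggr]<0.
\end{multline}
\end{enumerate}
In both parts the probability is exponentially small in $n$.
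\end{thm}

\begin{rem}
In \cite{BK} the coefficient $4(\delta+\sigma)$ in (\ref{eq:condB}) is printed as $4$; see Section~\ref{sec:coefficient}. Condition (\ref{eq:condA}) is that of \cite{BK}, except that we do not require the limit to exist.
\end{rem}

\begin{IEEEproof}
In each part we show that the bracket in (\ref{eq:main}) is eventually below a negative constant. The values of $\beta$ used satisfy $1/n\le\beta\le\tau$ for large $i$, so Lemma~\ref{lem:main} then gives the result.

(a) The bracket in (\ref{eq:condA}) is $2\ln2-h(\sigma)$. So there is an $\epsilon>0$ with $h(\tau)\ge h(\sigma)\ge2\ln2+\epsilon$ for large $i$. By (\ref{eq:log}), $h(\tau)\ge h(\frac14)\ge\frac14\ln(4d)$, and hence
\[
h(\beta)\le\beta\ln(4d)+\beta\ln\frac{e}{4\beta}\le4\beta\,h(\tau)+\beta\ln\frac{e}{4\beta}
\]
for $0<\beta<\frac1{12}$. The bracket in (\ref{eq:main}) is thus at most
\[
2\ln2-(1-12\beta)(2\ln2+\epsilon)+3\beta\ln\frac{e}{4\beta}.
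\]
This does not depend on $i$ and tends to $-\epsilon$ as $\beta\to0$, so any small enough $\beta$ will do.

(b) Collecting terms, the bracket in (\ref{eq:condB}) equals
\[
2\ln2-h(\sigma)+4h(\beta)-\sigma H(\beta/\sigma).
\]
Concavity of $H$ gives $\sigma H(\beta/\sigma)\le dH(\beta/d)=h(\beta)$. As $h(\sigma)\le h(\tau)$, the bracket in (\ref{eq:condB}) is at least the bracket in (\ref{eq:main}).
\end{IEEEproof}

The theorem is applied in \cite{BK} to capacity-approaching sequences, in which the average degree grows without bound. In that case there is no condition left to check.

\begin{cor}
In the setting of Theorem~\ref{thm:main}, if $d\ge65$ for all large $i$, then $P(\omega>\beta n)\to1$ for some $\beta>0$.
\end{cor}

\begin{IEEEproof}
The proof of (a) uses (\ref{eq:condA}) only to obtain $h(\tau)\ge2\ln2+\epsilon$. Here $h(\tau)\ge\frac14\ln260>2\ln2$.
\end{IEEEproof}

\subsection{Application to a Regular Ensemble}

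For left degree $3$ and right degree $6$ we have $d=3$ and $\tau\to\frac32$. The bracket in (\ref{eq:main}) tends to $9H(\beta/3)-\ln2$, which is less than $-0.05$ at $\beta=0.04$. So these Tanner graphs have $\omega>0.04\,n$ with probability approaching $1$.

\section{Limitations of the Statement}\label{sec:limits}

\subsection{The Corrected Coefficient}\label{sec:coefficient}

The counting bound \cite[Lemma~6]{BK} contains a factor $\binom{M}{\beta n}^4$. The entropy estimate for this factor is $\exp(4MH(\beta/d))$, but it enters the proof in \cite{BK} as $\exp(4nH(\beta/d))$. Restoring the ratio $M/n=\delta+\sigma$ gives (\ref{eq:condB}). No other argument can establish the printed version.

\begin{prop}
Theorem~\ref{thm:main}(b) is false if $4(\delta+\sigma)$ is replaced by $4$, even when (\ref{eq:condA}) holds.
\end{prop}

\begin{IEEEproof}
Let $m=n$ be even, let every degree be $8$, and let $\beta=\frac{15}4$. Then $\delta,\sigma\to4$, and the bracket in (\ref{eq:condA}) tends to $-6\ln2$. With coefficient $4$, the bracket in (\ref{eq:condB}) tends to
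\[
-6\ln2+4H\!\left(\tfrac{15}{32}\right)-4H\!\left(\tfrac{15}{16}\right)\le-2\ln2<0 .
\]

On the other hand, every regular bipartite multigraph of positive degree has a perfect matching, by Hall's theorem. Given any configuration, fix such a matching, and let $S$ be the union of $n/2$ of its $n$ pairs, chosen uniformly at random. No matching edge is cut, and each of the other $7n$ edges is cut with probability at most $n/(2(n-1))$. Averaging gives $\omega\le7n^2/(2(n-1))$, which is at most $\beta n$ for $n\ge16$. Thus $P(\omega\le\beta n)=1$ for these $n$.
\end{IEEEproof}

\subsection{Nodes of Degree Zero}

The degrees in \cite{BK} lie in $\mathbb N$, which we have read as the positive integers. Positivity served only to let us raise $\sigma$ to $\tau$. If isolated nodes are allowed, Lemma~\ref{lem:main} holds with $\tau=\sigma$, and part (b) is unchanged. Part (a) also holds if $\sigma$ is eventually at least some constant $\sigma_0>0$, by the same proof with $\sigma_0$ in place of $\frac14$.

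With isolated nodes and $\sigma\to0$, part (a) can fail. Let $m=n$ be large and even. On each side take $n/2$ nodes of degree $n^2$ and $\lceil n/\ln n\rceil$ nodes of degree $1$, and leave the rest isolated. Then $\sigma\sim1/\ln n$ and $d\sim n^2/2$, so (\ref{eq:log}) gives $h(\sigma)\to2>2\ln2$, and (\ref{eq:condA}) holds. Yet the nodes of degree $n^2$ form a half with cut size at most $2\lceil n/\ln n\rceil=o(n)$.

\section{Conclusion}

Reading a cut as a Hamming distance reduces the theorem of Blake and Kschischang to a comparison between a Hamming ball and a binomial coefficient. The resulting bound (\ref{eq:main}) holds at finite block length, for arbitrary positive degrees with $m\le n$, and has no polynomial prefactor. Both the existence of $\beta$ and the corrected explicit condition on $\beta$ follow from it in a few lines.

\appendices
\section{Proof of Lemma~\ref{lem:entropy}}

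The terms $t_j=\binom Mjp^j(1-p)^{M-j}$, for $0\le j\le M$, sum to $1$. Take $p=x/d\le\frac12$. For $j\le xn=pM$ we have $p^j(1-p)^{M-j}\ge e^{-MH(p)}$, which gives the first bound in (\ref{eq:binom}).

The second bound is trivial for $k=0$ and $k=M$. Otherwise take $p=k/M$. The ratio $t_{j+1}/t_j=\frac{(M-j)k}{(j+1)(M-k)}$ exceeds $1$ exactly when $j<k$. So $t_k=\binom Mke^{-MH(p)}$ is the largest term, and it is at least $1/(M+1)$.

Finally, $h(x)-x\ln(d/x)=(d-x)\ln\bigl(1+\frac{x}{d-x}\bigr)$ lies between $0$ and $x$, which is (\ref{eq:log}).

\end{document}
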